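# Context Divides the Cost of Dependence: Minimax Pre-Training of Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models are pre-trained on dependent tokens. Zekri et al. (2024) bound the resulting sample complexity for one fixed model, using the mixing matrix $\Gamma$ of a Marton coupling. For a model selected among $e^d$ candidates, their argument requires about $\|\Gamma\|^2d/\epsilon^2$ tokens. We show that if the context window exceeds the memory of the language by $m-1$ tokens, then $\|\Gamma\|^2d/(m\epsilon^2)$ tokens are necessary and sufficient, up to logarithmic factors. For Markov languages, we determine the sample complexity up to universal constants, jointly in class size, accuracy, confidence, mixing time and context. In the worst case, these gains are unavailable to maximum likelihood and to every other rule that returns a single candidate.

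## 1 Introduction

A large language model (LLM) learns from long streams of text. Topics persist and consecutive contexts overlap, so a corpus of $N$ tokens may be worth far less than $N$ independent examples.

Zekri et al. (2024) quantify this loss under a Marton coupling, without requiring stationarity or the Markov property. Their main result (Proposition 4.1, derived from their Theorem 4.2) says that a model with zero empirical total variation risk has error $\epsilon$ after order $\|\Gamma\|^2B\log(2/\delta)/\epsilon^2$ tokens. Here $B$ depends on the architecture and on the smallest transition probability. The proof fixes the model before the data are drawn. To cover a trained model, one adds a union bound over the $e^d$ candidates. Since total variation is at most one, $B$ can be dropped, which leaves $\|\Gamma\|^2d/\epsilon^2$.

Later work treats trained models on Markov data. Yüksel and Flammarion (2025) analyze empirical risk minimization, whose out-of-sample bound carries an additional mixing term. Kavian et al. (2026) bound the cross-entropy generalization gap by order $\sqrt{\tau I/N}$, with $\tau$ a mixing time and $I$ a mutual information. For square loss, Ziemann et al. (2024) move mixing into a higher-order term. Mixing-free guarantees are known for independent documents (Foster et al., 2024; Jeon et al., 2024) and for continuing the training sequence itself (Han et al., 2021, 2024). They do not cover a fresh prompt after training on one dependent corpus.

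Our starting point is that dependence hides parts of the language from the corpus, while a prompt from a hidden part carries information about that part. We therefore pre-train a distribution over models and let the prompt reweight it.

**Main contributions.**

1. Under Marton couplings, we improve the sample complexity by a factor $m/\log^2N$ and prove a lower bound that matches up to the logarithm (Theorem 4.1).
2. For Markov languages and arbitrary finite classes, we prove matching bounds with no logarithmic gap (Theorem 4.2). The learner does not know the mixing time.
3. We show that no rule returning a member of the class obtains these gains (Corollary 4.3), and we give a generalization bound that allows misspecification (Theorem 4.4).

| Result | Data | Tokens for error $\epsilon$, at fixed confidence |
|---|---|---|
| Zekri et al., with a union bound | Marton | $O(\Vert\Gamma\Vert^2d/\epsilon^2)$ |
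| Any rule returning one candidate (Cor. 4.3) | Marton | $\Omega(\Vert\Gamma\Vert^2d/\epsilon^2)$ |
| **Theorem 4.1** | Marton | $\widetilde\Theta(\Vert\Gamma\Vert^2d/(m\epsilon^2))$ |
| Any rule returning one candidate (Cor. 4.3) | Markov | $\Omega(\tau d/\epsilon)$ |
| **Theorem 4.2** | Markov | $\Theta(d/\epsilon^2+\tau d/(\epsilon\sqrt m+\epsilon^2m))$ |

**Organization of the paper.** Section 2 fixes the setting, Section 3 constructs the predictors, and Section 4 states the guarantees. All proofs are in the appendix.

## 2 Background Knowledge

Throughout, $c,C>0$ are universal constants that may change between occurrences.

**Language models.** Fix a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$ and a context window $K$. A *predictor* is a map $Q:\mathcal V^K\to\Delta(\mathcal V)$. The learner knows a class $\mathcal F$ of predictors, the *base models*, which read only the last $k\le K$ tokens. We assume $|\mathcal F|\le e^d$ for an integer $d\ge1$ and put
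$$m=K-k+1.$$
For example, transformers of any fixed architecture with $P$ weights of $b$ bits have $d\le Pb$. The choice $k=K$ gives $m=1$.

**Non-iid data.** The learner observes $X_{1-K},\dots,X_N$, with contexts $S_n=(X_{n-K+1},\dots,X_n)$. The language is a predictor $Q^*$ such that
$$\mathbb P(X_{n+1}=x\mid S_n)=Q^*(x\mid S_n),\qquad 0\le n<N.$$
This does not make $(S_n)$ Markov. As in Zekri et al., the risk is
$$\mathcal R(Q)=\mathbb E_{S\sim\pi}\,d_{\rm TV}\big(Q^*(\cdot|S),Q(\cdot|S)\big),\qquad \pi=\frac1N\sum_{n=0}^{N-1}{\rm Law}(S_n).$$
We assume that the base models have a common support containing that of $Q^*$. Softmax models always do.

**Marton couplings** (Paulin, 2015). Let $\Gamma$ be upper triangular with unit diagonal. It is a *mixing matrix* for $(S_0,\dots,S_N)$ if the following holds. For any two histories $(s_0,\dots,s_{i-1},s_i)$ and $(s_0,\dots,s_{i-1},s_i')$ of positive probability, the conditional laws of the sequence have a coupling with $\mathbb P(S_j\ne S_j')\le\Gamma_{ij}$ for all $j>i$.

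**Markov chains.** Let $P$ be the transition matrix on $\mathcal V^K$ that appends a token drawn from $Q^*$ and deletes the oldest token. We write $\mathbb P_s$ and $\mathbb P_\pi$ for this chain started from $s$ and from $\pi$. When the data are not Markov, it is only an auxiliary process.

The language is *Markov* if the data follow this chain in stationarity. Put $\bar d(t)=\max_{s,s'}d_{\rm TV}(P^t(s,\cdot),P^t(s',\cdot))$. We say that the mixing time is at most the integer $\tau$ if $\bar d(\tau)\le1/2$. Since $\bar d(t)=1$ for $t<K$, this forces $\tau\ge K\ge m$.

## 3 Language Models as In-Context Mixtures

### 3.1 Mixture Formalization

For a distribution $\rho$ on $\mathcal F$ and a string $y$ of length at least $k$, define
$$\rho[y](f)\ \propto\ \rho(f)\prod_{i>k}f(y_i\mid y_{i-k},\dots,y_{i-1})^{1/2}.$$
If all weights vanish, set $\rho[y]=\rho$.

**Definition 3.1 (In-context mixture).** With $y$ ranging over the $m$ suffixes of $s$ of length at least $k$, let
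$$Q_\rho(\cdot\mid s)=\frac1m\sum_y\sum_f\rho[y](f)\,f(\cdot\mid s).$$

Tempered posteriors are classical (Zhang, 2006). The average over suffixes comes from Han et al. (2021, 2024), following Yang and Barron (1999). The Bayesian reading of a prompt appears in Xie et al. (2022).

Write ${\rm tv}_f(s)=d_{\rm TV}(f(\cdot|s),Q^*(\cdot|s))$. Along the chain $P$, define
$$L_u(f)=\prod_{n=0}^{u-1}\sqrt{\frac{f(X_{n+1}|S_n)}{Q^*(X_{n+1}|S_n)}},\qquad Z_u=\sum_f\rho(f)L_u(f),$$
$$r(f)=\frac1m\mathbb E_\pi\sum_{u<m}L_u(f)\,{\rm tv}_f(S_u),\qquad p_\rho(\lambda)=\mathbb P_\pi\Big(\min_{u<m}Z_u<e^{-\lambda}\Big).$$
The function $p_\rho$ is a maximal version of the coverage profile of Chen et al. (2025). Let $\mathcal D=\{4,8,\dots,\lambda_{\max}\}$, where $\lambda_{\max}\le4m$ is the first power of two that is at least $\max(4,m)$.

**Proposition 3.2 (Risk of a mixture).** Let $\eta=0$ for Markov languages and $\eta=m/N$ otherwise. For every $\rho$,
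$$\mathcal R(Q_\rho)\le e^4\sum_f\rho(f)r(f)+\frac2{\sqrt m}\sum_{\lambda\in\mathcal D}\sqrt\lambda\,p_\rho(\lambda)+\eta.$$
If $Q^*\in\mathcal F$ and $\rho$ is uniform, then also $\mathcal R(Q_\rho)\le\sqrt{2d/m}+\eta$.

The second bound uses no pre-training and is essentially the argument of Han et al.

### 3.2 Two Pre-Training Rules

Both rules start from the uniform distribution $\rho_0$ and use only the observed tokens.

**Rule A (general data).**

1. Let $P_f(\cdot|s)$ be the law of $m$ tokens generated by $f$ after $s$. Put $A_{fg}(s)=\{y:P_f(y|s)>P_g(y|s)\}$ and
$$T_{fg}=\frac1N\sum_{n=0}^{N-m}\Big(P_f(A_{fg}(S_n)\mid S_n)-\mathbf 1\{(X_{n+1},\dots,X_{n+m})\in A_{fg}(S_n)\}\Big).$$
Choose $\hat f\in\arg\min_f\max_gT_{fg}$.
2. Draw $s_1,\dots,s_N$ independently from $\hat\pi=\frac1N\sum_{n<N}\delta_{S_n}$. With $y$ ranging over the $m$ *prefixes* of $s_{j+1}$ of length at least $k$, set
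$$\rho_{j+1}=\Big(1-\frac1N\Big)\rho_j+\frac1{Nm}\sum_y\rho_j[y].$$
3. Return $\widehat Q=Q_{\hat\rho}$, where $\hat\rho=(1-1/N)\delta_{\hat f}+\rho_N/N$.

Step 1 is a Scheffé-type selection (Devroye and Lugosi, 2001). Step 2 is a Soft-Bayes update (Orseau et al., 2017).

**Rule B (Markov data).** Let $\rho_t=\rho_0[X_{1-k},\dots,X_t]$ and let $I$ be the set of integers in $[N/4,N/2]$. Return a geometric median (see Minsker, 2015) of these checkpoints:
$$\widehat Q(\cdot|s)\in\arg\min_{q\in\Delta(\mathcal V)}\sum_{t\in I}d_{\rm TV}\big(q,Q_{\rho_t}(\cdot|s)\big).$$

## 4 Sample Complexity and Generalization

### 4.1 Main Result: Pre-Training Sample Complexity

**Theorem 4.1 (Marton couplings).**

(i) Let $N\ge\max(K,2)$ and $Q^*\in\mathcal F$. If the data have a mixing matrix $\Gamma$ and $\gamma\ge\max(\|\Gamma\|,K)$, then Rule A satisfies
$$\mathbb E\,\mathcal R(\widehat Q)\le C\gamma\sqrt{\frac d{mN}}\,\log N.$$

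(ii) Let $k\le K$, $\gamma\ge4K$ and $N\ge\gamma^2\max(1,d/m)$. There are a vocabulary and a class $\mathcal F$ such that every learner, on some data with $Q^*\in\mathcal F$ and $\|\Gamma\|\le\gamma$, satisfies
$$\mathbb P\Big(\mathcal R(\widehat Q)\ge c\gamma\sqrt{\frac d{mN}}\Big)\ge\frac1{32}.$$

The condition $\gamma\ge K$ costs only a constant when all transitions are positive, as Zekri et al. assume. A changed token then stays in $K$ consecutive contexts, so $\Gamma$ contains a $K\times K$ triangular block of ones and $\|\Gamma\|\ge K/2$. The condition on $N$ in (ii) says exactly that the rate is at most $\min(1,\sqrt{d/m})$, the order achievable without data.

For Markov languages, we obtain the exact order. Let $N^*$ be the least $N$ with the following property. For every vocabulary and class $\mathcal F$ as in Section 2, some learner achieves $\mathbb P(\mathcal R(\widehat Q)\le\epsilon)\ge1-\delta$ on every Markov language $Q^*\in\mathcal F$ with mixing time at most $\tau$.

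**Theorem 4.2 (Markov languages).** Let $\tau\ge2K$, $e^{-d}\le\delta\le1/500$ and $0<\epsilon\le\min(1,\sqrt{d/m})/1600$. Up to universal constants,
$$N^*\asymp\frac d{\epsilon^2}+\frac{\tau d}{\epsilon\sqrt m+\epsilon^2m}+\frac{\tau\log(1/\delta)}{\epsilon\sqrt{1+m/d}}.$$
Rule B attains the upper bound, which does not require $\tau\ge2K$.

**Corollary 4.3 (Single models are suboptimal).** Suppose the learner's output reads only the last $k$ tokens, as every member of $\mathcal F$ does. Then Theorem 4.1(ii) holds with $m$ replaced by $1$. In the setting of Theorem 4.2, such a learner needs $c\tau d/\epsilon$ tokens.

**Practical insights.** At fixed confidence, the last term of Theorem 4.2 is dominated by the second. The iid rate $d/\epsilon^2$ is therefore attainable exactly when
$$m\gtrsim\min(\tau,\epsilon^2\tau^2).$$
This can always be arranged by enlarging the window. Suppose a Markov language has memory $k$ and its chain on $\mathcal V^k$ has mixing time $\tau_k$. Once the last $k$ tokens are coupled, $m-1$ further steps couple the whole window, so we may take $\tau=\tau_k+m-1$. Choosing $m=\tau_k$ then removes the mixing time from the sample complexity.

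### 4.2 Pre-Training Generalization Bound

The upper bound in Theorem 4.2 follows from a result that does not assume $Q^*\in\mathcal F$. Define the excess training cross-entropy
$$\widehat{\mathcal E}=\min_{f\in\mathcal F}\frac1N\sum_{n<N}\log\frac{Q^*(X_{n+1}|S_n)}{f(X_{n+1}|S_n)}.$$

**Theorem 4.4 (Generalization bound).** Let the language be Markov with mixing time at most $\tau$. Fix $N\ge20$, $\zeta\ge0$ and $\delta\in(0,1)$. Put $\ell=\log(3/\delta)$ and $D=d+N\zeta+\ell$. With probability at least $1-\delta$, if $\widehat{\mathcal E}\le\zeta$, then Rule B satisfies
$$\mathcal R(\widehat Q)\le C\left[\sqrt{\frac DN}+\frac1{\sqrt m}\min\left(\frac{\tau D}N,\sqrt{\frac{\tau D}N}\right)+\frac{\tau\ell}N\right].$$
If $Q^*\in\mathcal F$, then $\widehat{\mathcal E}\le0$ always, and the last term may be multiplied by $\min(1,\sqrt{D/m})$.

Online-to-batch arguments for mixing data use a fixed delay (Agarwal and Duchi, 2013; Abélès et al., 2024). Our proof instead waits, after each poor checkpoint, for a time that depends on how poor it is. The median then avoids any logarithmic loss.

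## 5 Conclusion

Spare context reduces the price of dependent pre-training data. We determined the reduction up to logarithms under Marton couplings and up to constants for Markov languages.

The results are statistical. The predictors are mixtures that may be expensive to compute, and the constants are large. Theorem 4.1(i) holds in expectation, hence at any fixed confidence; we do not prove a $\log(1/\delta)$ dependence there. The lower bounds are worst-case over classes and use large vocabularies. The one in Theorem 4.1(ii) also uses transitions of probability zero.

## References

- Abélès, Clerico, Neu (2024). Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.
- Agarwal, Duchi (2013). The generalization ability of online algorithms for dependent data. *IEEE Trans. Inf. Theory*.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
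- Chen et al. (2025). The coverage principle: how pre-training enables post-training. arXiv:2510.15020.
- Davis (1970). On the integrability of the martingale square function. *Israel J. Math.*
- Devroye, Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Foster, Block, Misra (2024). Is behavior cloning all you need? *NeurIPS*.
- Han, Jana, Wu (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.
- Han, Jiang, Wu (2024). Prediction from compression for models with infinite memory. arXiv:2404.15454.
- Jeon, Lee, Lei, Van Roy (2024). An information-theoretic analysis of in-context learning. *ICML*.
- Kavian, Zaidi, Sefidgaran (2026). Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731.
- Minsker (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli*.
- Orseau, Lattimore, Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
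- Paulin (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
- Wolfer, Kontorovich (2019). Minimax learning of ergodic Markov chains. *ALT*.
- Xie, Raghunathan, Liang, Ma (2022). An explanation of in-context learning as implicit Bayesian inference. *ICLR*.
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Yüksel, Flammarion (2025). On the sample complexity of next-token prediction. *AISTATS*.
- Zekri, Odonnat, Benechehab, Bleistein, Boullé, Redko (2024). Large language models as Markov chains. arXiv:2410.02724.
- Zhang (2006). From ε-entropy to KL-entropy. *Ann. Statist.*
- Ziemann, Tu, Pappas, Matni (2024). Sharp rates in dependent learning theory. arXiv:2402.05928.

# Appendix

**Roadmap.** Appendix A collects notation and basic facts. Appendices B.1–B.3 prove the upper bounds, and B.4–B.6 prove the lower bounds.

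## A Notations

We use two standard martingale inequalities.

- *Ville:* a nonnegative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.
- *Davis (1970):* a martingale $Y$ with $Y_0=0$ satisfies $\mathbb E(\sum_u|Y_{u+1}-Y_u|^2)^{1/2}\le C\,\mathbb E\max_u|Y_u|$.

Let $(\mathcal G_u)$ be the filtration of the chain $P$. Put $H_f(s)=1-\sum_x\sqrt{f(x|s)Q^*(x|s)}$, so that ${\rm tv}_f^2\le2H_f$. Then
$$\mathbb E[L_{u+1}\mid\mathcal G_u]=L_u(1-H_f(S_u)),\qquad\mathbb E[L_{u+1}^2\mid\mathcal G_u]\le L_u^2.\tag{1}$$
Hence $g_f(s):=1-\mathbb E_sL_m(f)=\mathbb E_s\sum_{u<m}L_uH_f(S_u)$ lies in $[0,1]$. With $\mu_f=\mathbb E_{S\sim\pi}\sqrt{g_f(S)}\le1$, Cauchy–Schwarz gives
$$\mathbb E_s\sum_{u<m}L_u\,{\rm tv}_f(S_u)\le\sqrt{2m\,g_f(s)},\qquad r(f)\le\sqrt{2/m}\;\mu_f.\tag{2}$$

Finally, $\pi P-\pi=({\rm Law}(S_N)-{\rm Law}(S_0))/N$. Therefore
$$d_{\rm TV}(\pi P^u,\pi)\le\eta\quad\text{for }u\le m.\tag{3}$$

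## B Proofs

### B.1 Proof of Proposition 3.2

Under $\mathbb P_\pi$, updating $\rho$ on the last $k+u$ tokens of $S_u$ gives the weights $\rho(f)L_u(f)/Z_u$. Let $E_u$ and $\bar H_u$ be the averages of ${\rm tv}_f(S_u)$ and $H_f(S_u)$ under these weights. Convexity and (3) give
$$\mathcal R(Q_\rho)\le\frac1m\mathbb E_\pi\sum_{u<m}E_u+\eta,\qquad E_u\le\min\big(1,\sqrt{2\bar H_u}\big).$$

Let $T_\lambda$ be the first $u$ with $Z_u<e^{-\lambda}$, capped at $m$, so that $\mathbb P_\pi(T_\lambda<m)=p_\rho(\lambda)$. The indices $u<T_4$ contribute at most $e^4\sum_f\rho(f)r(f)$. The indices $u\ge T_{\lambda_{\max}}$ contribute at most $p_\rho(\lambda_{\max})\le\sqrt{\lambda_{\max}/m}\,p_\rho(\lambda_{\max})$.

It remains to treat the intervals $[T_\lambda,T_{2\lambda})$. By (1), $Y_u=Z_u\exp(\sum_{i<u}\bar H_i)$ is a positive supermartingale. If the interval is nonempty, its last index $u$ has $Z_u\ge e^{-2\lambda}$, while $Z_{T_\lambda}<e^{-\lambda}$. Hence
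$$\sum_{T_\lambda\le i<T_{2\lambda}}\bar H_i\le1+\lambda+\sup_{u\ge T_\lambda}\log(Y_u/Y_{T_\lambda}).$$
By Ville's inequality, the supremum has conditional mean at most $1$ given $\mathcal G_{T_\lambda}$. By Cauchy–Schwarz and Jensen, the interval contributes at most
$$p_\rho(\lambda)\sqrt{2(\lambda+2)/m}\le2p_\rho(\lambda)\sqrt{\lambda/m}.$$
This proves the first claim.

For the second, (1) and Jensen give $\mathbb E_\pi\sum_{u<m}\bar H_u\le-\mathbb E_\pi\log Z_m\le d$, because $Z_m\ge\rho(Q^*)$. Cauchy–Schwarz concludes. ∎

### B.2 Proof of Theorem 4.1(i)

**Overview of the proof.** Put $\chi=\gamma\sqrt{d/N}$. Since $m\le\min(\gamma,N)$, we have $m/N\le\chi/\sqrt m$. Step 1 of Rule A controls $r$ and the small values of $\lambda$. Step 2 makes $p_{\hat\rho}(\lambda)$ of order $\chi/\sqrt\lambda$ for large $\lambda$.

#### B.2.1 Resampling under a Marton coupling

Let $\gamma_i=\sum_j\Gamma_{ij}$, so that $\sum_i\gamma_i^2=\|\Gamma\mathbf 1\|_2^2\le2\gamma^2N$. Let $F(S_0,\dots,S_N)$ take values in a normed space and be $a$-Lipschitz for the Hamming distance. Its $i$-th Doob martingale increment is an average of differences between conditional means under two histories that differ only at time $i$. The coupling therefore gives
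$$\|\Delta_iF\|\le a\gamma_i.\tag{4}$$

The next lemma is a stability argument in the spirit of Bousquet and Elisseeff (2002).

**Lemma B.1.** For every $G:(\mathcal V^K)^{j+1}\to[0,1]$,
$$\Big|\mathbb E\int G\;d\big(\hat\pi^{\otimes j}\otimes(\hat\pi-\pi)\big)\Big|\le8j\gamma^2/N.$$

*Proof.* In $\ell_1$ norm, $\hat\pi$ is $2/N$-Lipschitz and $\hat\pi^{\otimes j}$ is $2j/N$-Lipschitz. Since $\mathbb E\hat\pi=\pi$, orthogonality of martingale increments gives
$$\mathbb E[\hat\pi^{\otimes j}\otimes(\hat\pi-\pi)]=\sum_i\mathbb E[\Delta_i(\hat\pi^{\otimes j})\otimes\Delta_i\hat\pi].$$
By (4), its $\ell_1$ norm is at most $4j\sum_i\gamma_i^2/N^2$. ∎

**Lemma B.2.** For $\lambda\ge8\log N$, we have $\mathbb E\,p_{\hat\rho}(\lambda)\le20\chi/\sqrt\lambda+m/N$.

*Proof.* Since $Q^*$ reads $k$ tokens, $\max_{u<m}\log(1/Z_u)$ is a function $\Lambda_\rho(S_{m-1})$ of one context. Explicitly,
$$e^{\Lambda_\rho(s)}=\max_y\frac{\rho[y](Q^*)}{\rho(Q^*)},$$
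where $y$ ranges over the prefixes of $s$ of length at least $k$.

Round $j+1$ of Step 2 therefore multiplies the mass of $Q^*$ by at least
$$\max\big(1-1/N,\ e^{\Lambda_{\rho_j}(s_{j+1})}/N^2\big).$$
This mass starts at $e^{-d}$ or more and never exceeds $1$, and $(1-1/N)^N\ge1/4$. Put $\lambda'=\lambda/2\ge4\log N$. The number of rounds with $\Lambda_{\rho_j}(s_{j+1})>\lambda'$ is then at most
$$\frac{d+\log4}{\lambda'-2\log N}\le\frac{6d}{\lambda'}.$$

Let $n=\lceil\sqrt{dN/\lambda'}/\gamma\rceil$. If $n>N$, then $\chi/\sqrt{\lambda'}>1$ and the lemma is trivial. Otherwise, some deterministic $j<n$ satisfies $\mathbb E\,\hat\pi(\Lambda_{\rho_j}>\lambda')\le6d/(\lambda'n)$. As $\rho_j$ depends only on $s_1,\dots,s_j$, Lemma B.1 yields
$$\mathbb E\,\pi(\Lambda_{\rho_j}>\lambda')\le\frac{6d}{\lambda'n}+\frac{8(n-1)\gamma^2}N\le\frac{14\chi}{\sqrt{\lambda'}}.$$
Finally, $\hat\rho\ge\rho_j/(4N)$, so $\Lambda_{\hat\rho}\le\Lambda_{\rho_j}+\log(4N)\le\Lambda_{\rho_j}+\lambda'$. Apply (3) with $u=m-1$. ∎

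#### B.2.2 The selected model

Let $v(f)=\mathbb E_{S\sim\pi}\,d_{\rm TV}(P_f(\cdot|S),P_{Q^*}(\cdot|S))$.

**Lemma B.3.** $\mathbb E\,v(\hat f)\le C\chi$.

*Proof.* Given the last $k$ tokens of $S_n$, the next $m$ training tokens have law $P_{Q^*}$. This follows from the tower property, since each of them is conditioned on between $k$ and $K$ immediate predecessors. Hence $\mathbb ET_{Q^*g}=0$ and $\mathbb ET_{fQ^*}\ge v(f)-m/N$. By the choice of $\hat f$,
$$v(\hat f)\le2\max_{f,g}|T_{fg}-\mathbb ET_{fg}|+m/N.$$
Each summand of $T_{fg}$ lies in $[-1,1]$ and depends on two consecutive contexts, so $T_{fg}$ is $4/N$-Lipschitz. By (4) and Azuma–Hoeffding, it is sub-Gaussian with variance proxy $32\gamma^2/N$. The maximum over at most $e^{2d}$ pairs thus has mean at most $C\chi$. ∎

**Lemma B.4.** For every $f$, with $v=v(f)$,
$$\mathbb P_\pi\big(\min_{u<m}L_u(f)^2\le1/2\big)\le4v,\qquad r(f)\le\frac{Cv\log(e/v)}{\sqrt m}.$$

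*Proof.* By the common support, $\xi_u=L_u(f)^2$ is a martingale, and $\mathbb E_\pi|\xi_m-1|=2v$. Doob's inequality gives $\mathbb P_\pi(\max_{u\le m}|\xi_u-1|\ge z)\le2v/z$. This proves the first claim.

Let $T$ be the first $u$ with $|\xi_u-1|\ge1/2$, capped at $m$. Then $\mathbb E_\pi|\xi_T-1|\le2v$, and
$$\mathbb E_\pi\max_{u\le T}|\xi_u-1|\le2v+\int_0^{1/2}\min(1,2v/z)\,dz\le4v\log(e/v).$$
For $u<T$ we have $L_u\le2\xi_u$. Also, $2\xi_u{\rm tv}_f(S_u)=\mathbb E[|\xi_{u+1}-\xi_u|\mid\mathcal G_u]$. Cauchy–Schwarz and Davis's inequality give
$$\mathbb E_\pi\sum_{u<T}L_u{\rm tv}_f(S_u)\le C\sqrt m\,v\log(e/v).$$
On $\{T<m\}$ we have $L_T\le3|\xi_T-1|$. By the Markov property and (2), the remaining indices contribute at most $6v\sqrt{2m}$. Divide by $m$. ∎

#### B.2.3 Concluding the proof

Since $v\log(e/v)\le v\log(eN)+1/N$, Lemmas B.3 and B.4 and (2) give
$$\mathbb E\sum_f\hat\rho(f)r(f)\le C\chi\log N/\sqrt m.$$
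For $\hat\rho$ we have $Z_u\ge L_u(\hat f)/2$. Hence $p_{\hat\rho}(\lambda)\le4v(\hat f)$ for every $\lambda\ge4$.

Now consider $\mathbb E\sum_{\lambda\in\mathcal D}\sqrt\lambda\,p_{\hat\rho}(\lambda)$. The terms with $\lambda<8\log N$ total at most $C\chi\sqrt{\log N}$. By Lemma B.2, the others total at most $20\chi|\mathcal D|+Cm^{3/2}/N\le C\chi\log N$. Proposition 3.2 finishes the proof. ∎

### B.3 Proof of Theorem 4.4

**Overview of the proof.** Along the training data, $W_t=\sum_f\rho_0(f)L_t(f)$ is a positive supermartingale, and $\rho_t(f)=\rho_0(f)L_t(f)/W_t$. We show that poor checkpoints force $W$ to fall. A small training loss limits the total fall, so most checkpoints are good.

#### B.3.1 Decay of the likelihood

Submultiplicativity of $\bar d$ gives $\sum_{t\ge0}\bar d(t)\le2\tau$.

**Lemma B.5.** Let $(Y_i)$ be a finite Markov chain, with any initial law, whose coefficients $\bar d_Y(t)$, $t\ge0$, sum to at most $\kappa$. Let $\phi$ take values in $[0,1]$ and have stationary mean $\mu$. If $n\mu\ge40\kappa$, then $\Sigma=\sum_{i<n}\phi(Y_i)$ is at least $n\mu/2$ with probability at least $3/4$.

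*Proof.* We have $|\mathbb E\Sigma-n\mu|\le\kappa$. For $i\le j$, ${\rm Cov}(\phi(Y_i),\phi(Y_j))\le\bar d_Y(j-i)\,\mathbb E\phi(Y_i)$. Hence ${\rm Var}\,\Sigma\le2\kappa(n\mu+\kappa)$. Chebyshev's inequality bounds the failure probability by $2\kappa(n\mu+\kappa)/(n\mu/2-\kappa)^2\le1/4$. ∎

**Lemma B.6.** Put $a_f=\frac1{20}\min\big(\frac{\mu_f}{121\tau},\frac{\mu_f^2}{4m}\big)$. Then $\mathbb E_sL_t(f)\le2e^{-a_ft}$ for all $s$ and $t$.

*Proof.* Assume $\mu_f>0$ and let $n=\lceil120\tau/(m\mu_f)\rceil$, so that $nm\le121\tau/\mu_f$. The coefficients of the chain $(S_{im})_i$ sum to at most $1+2\tau/m\le3\tau/m$. Apply Lemma B.5 to $\sqrt{g_f}$. By Cauchy–Schwarz, $G=\sum_{i<n}g_f(S_{im})$ is at least $n\mu_f^2/4$ with probability at least $3/4$.

Put $\Delta=1-\mathbb E_sL_{nm}$. By (1),
$$\Delta=\sum_{i<n}\mathbb E_s[L_{im}g_f(S_{im})]\ge\mathbb E_s[L_{nm}G],\qquad\mathbb E_s(1-L_{nm})^2\le2\Delta.$$
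Splitting according to whether $L_{nm}\ge1/2$ gives $\mathbb E_s\min(1,G)\le2\Delta+8\Delta$. Thus, for every $s$,
$$\Delta\ge\Delta_0:=\tfrac1{20}\min(1,n\mu_f^2/4)\ge nm\,a_f.$$
The Markov property now gives $\mathbb E_sL_t\le(1-\Delta_0)^{\lfloor t/(nm)\rfloor}\le2e^{-a_ft}$. ∎

**Lemma B.7.** Suppose $\lambda\ge4$ and $p_\rho(\lambda)\ge q>0$. Let $h=\lfloor121\tau/q\rfloor$. For every $s$ and $\theta\in(0,1]$,
$$\mathbb E_sZ_h^\theta\le\exp(-\min(1,\theta\lambda)/40).$$

*Proof.* The coefficients of the chain of paths $(S_i,\dots,S_{i+m-1})$ sum to at most $m+2\tau\le3\tau$. Apply Lemma B.5, with $n=\lceil120\tau/q\rceil$, to the event defining $p_\rho(\lambda)$. With probability at least $3/4$, there are $i\le t\le h$ such that
$$\sum_f\rho(f)L_t(f)/L_i(f)<e^{-\lambda}.$$
By (1) and Ville's inequality, $\Xi_t=\sum_f\rho(f)L_t(f)^2$ stays below $4$ with probability at least $3/4$. On both events, Cauchy–Schwarz gives
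$$Z_t^2\le\Big(\sum_f\rho(f)\frac{L_t}{L_i}\Big)\Big(\sum_f\rho(f)L_iL_t\Big)\le e^{-\lambda}\,\frac{\Xi_i+\Xi_t}2\le4e^{-\lambda}\le e^{-\lambda/2}.$$

Let $T$ be the first $t$ with $Z_t\le e^{-\lambda/4}$, capped at $h$. Suppose first that $\theta\ge4/\lambda$. Then $Y=Z_T^\theta$ satisfies $\mathbb P_s(Y\le1/e)\ge1/2$ and $\mathbb E_sY^2\le(\mathbb E_s\Xi_T)^\theta\le1$. Hence
$$2-2\mathbb E_sY\ge\mathbb E_s(1-Y)^2\ge\tfrac12(1-1/e)^2.$$
Since $Z^\theta$ is a supermartingale, $\mathbb E_sZ_h^\theta\le\mathbb E_sY\le e^{-1/10}$.

For $\theta<4/\lambda$, Jensen gives $\mathbb E_sZ_h^\theta\le(\mathbb E_sZ_h^{4/\lambda})^{\theta\lambda/4}\le e^{-\theta\lambda/40}$. ∎

#### B.3.2 Concluding the proof

We have $|I|\ge N/5$ and $\ell\ge1$. The event $\widehat{\mathcal E}\le\zeta$ implies $W_N\ge e^{\ell-D}$. The conclusions below are drawn on this event.

**Step 1: the term involving $r$.** Let
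$$V_t=W_N\sum_f\rho_t(f)e^{ta_f}=\frac{W_N}{W_t}\sum_f\rho_0(f)L_t(f)e^{ta_f}.$$
Lemma B.6 gives $\mathbb EV_t\le2$. Outside an event of probability at most $e^{-\ell}$, the average of $V_t$ over $I$ is at most $2e^\ell$. Then $V_t\le16e^\ell$ for at least $7/8$ of the $t\in I$. For these $t$, Jensen gives
$$\sum_f\rho_t(f)a_f\le(D+\log16)/t\le16D/N.$$
By the definition of $a_f$, we have $\mu_f\le\min(1,\sqrt{80ma_f}+2420\tau a_f)$. Concavity and (2) yield
$$\sum_f\rho_t(f)r(f)\le C\sqrt{D/N}+\frac C{\sqrt m}\min(1,\tau D/N).\tag{5}$$

**Step 2: the terms involving $p_\rho$.** Put $\theta=\ell/D$ and
$$q_\lambda=\frac{10^6\tau\ell}{N\min(1,\theta\lambda)}=\frac{10^6\tau}N\max(\ell,D/\lambda).$$
Call $t\in I$ *poor* if $p_{\rho_t}(\lambda)\ge q_\lambda$ for some $\lambda\in\mathcal D$. This property is $\mathcal G_t$-measurable.

For poor $t$, take the least such $\lambda$ and set $h_t=\lfloor121\tau/q_\lambda\rfloor$. Then $1\le h_t\le N/2$ and $200\ell h_t/N\le\min(1,\theta\lambda)/40$. Given $\mathcal G_t$, the process $(W_{t+u}/W_t)_u$ is the process $Z$ for the distribution $\rho_t$, started from $S_t$. Lemma B.7 gives
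$$\mathbb E[W_{t+h_t}^\theta\mid\mathcal G_t]\le W_t^\theta e^{-200\ell h_t/N}.$$

Walk from time $0$ to time $N$, jumping by $h_t$ from a poor time and moving by one otherwise. Let $U$ be the total length of the jumps. Every poor time is covered by a jump, so there are at most $U$ poor times.

Along the visited stopping times, $W^\theta\exp(200\ell\cdot\text{length jumped so far}/N)$ is a supermartingale. Hence
$$\mathbb E\big[W_N^\theta e^{200\ell U/N}\big]\le1.$$
On our event, $W_N^\theta\ge e^{-\ell}$. By Markov's inequality, outside an event of probability at most $e^{-\ell}$, we have $U\le N/100\le|I|/20$.

If $t$ is not poor, then
$$p_{\rho_t}(\lambda)\le\min\big(1,10^6\tau D/(N\lambda)\big)+10^6\tau\ell/N.$$
Summing geometric series gives $\sum_{\lambda\in\mathcal D}\sqrt\lambda\min(1,z/\lambda)\le C\min(z,\sqrt z)$ for all $z>0$, and $\sum_{\lambda\in\mathcal D}\sqrt\lambda\le C\sqrt m$. Combine these with (5), the inequality $\min(1,z)\le\min(z,\sqrt z)$, and Proposition 3.2. The claimed bound then holds for $Q_{\rho_t}$ for all $t$ in a set $I'\subseteq I$ with $|I'|\ge3|I|/4$.

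**Step 3: the case $Q^*\in\mathcal F$.** Outside a third event of probability at most $e^{-\ell}$, Ville's inequality gives $\sup_tW_t\le e^\ell$. Then $\rho_t(Q^*)\ge e^{-D}$, so $p_{\rho_t}(\lambda)=0$ for $\lambda\ge D$. The remaining values of $\sqrt\lambda$ sum to at most $C\sqrt{\min(m,D)}$. This gives the improved last term.

**Step 4: the median.** Fix $s$. Let $\hat e$ and $e_t$ be the total variation distances from $Q^*(\cdot|s)$ to $\widehat Q(\cdot|s)$ and to $Q_{\rho_t}(\cdot|s)$. Optimality of the median and the triangle inequality give
$$0\ge\sum_{t\in I'}(\hat e-2e_t)-|I\setminus I'|\,\hat e.$$
Thus $\hat e\le\frac3{|I'|}\sum_{t\in I'}e_t$, and we integrate over $\pi$. The three exceptional events have total probability at most $3e^{-\ell}=\delta$. ∎

### B.4 A Family of Hard Languages

We use Assouad's method with rarely visited states, as Wolfer and Kontorovich (2019) do for tabular chains. A one-time pad limits what the prompt reveals.

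Fix positive integers $J,M$ with $JM\le d$, and $0<\beta\le1/2$. Let $(w_n)$ be a finite-valued *control process* such that
$$\mathbb P(w_{n+1}\in\cdot\mid w_{n-K+1},\dots,w_n)=\Pi(w_n,\cdot)\tag{6}$$
for some kernel $\Pi$. Each control $w$ has a *topic* $j(w)\in\{0,\dots,J\}$. Independently, draw iid uniform *keys* $i_n\in\{1,\dots,M\}$ and *pads* $b_n\in\{\pm1\}$.

For $\sigma\in\{\pm1\}^{J\times M}$, let the $z_n$ be conditionally independent signs with means $\beta\sigma_{j(w_n),i_n}$, where $\sigma_{0,i}=0$. The tokens are
$$X_n=(w_n,\ i_n,\ b_n,\ b_{n-k}z_n).$$
By (6), this defines a language $Q_\sigma$ that reads only $k$ tokens. The $Q_\sigma$ have a common support, and they form our class $\mathcal F$. Assume that the token following $S\sim\pi$ has topic $j$ with probability $\bar p/J$, for each $j\ge1$.

**Lemma B.8.** For every learner, some $\sigma$ satisfies $\mathbb P(\mathcal R(\widehat Q)\ge\beta\bar p/32)\ge q/16$ in each of the following cases.

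- (a) $\beta^2m\le M/6$, and $q$ is the probability that at least $J/2$ nonzero topics are absent from the training data.
- (b) $\beta^2(N+2m)\le M/6$ and $q=1$.

*Proof.* Draw $\sigma$ uniformly. A context $s$ and a next token $x$ determine the next sign $z(s,x)$. Let $\hat\sigma_{ji}(s)$ be the sign of $\sum_x\widehat Q(x|s)z(s,x)$, summed over tokens with topic $j$ and key $i$, with ties broken arbitrarily. For $Q_\sigma$, the same sum equals $\beta\sigma_{ji}\,\mathbb P(\text{next topic }j\mid s)/M$. Consequently $\mathcal R(\widehat Q)\ge\beta\bar p\,\mathcal L/2$, where
$$\mathcal L=\frac1{JM}\sum_{j,i}\mathbb P_{\rm test}\big(\hat\sigma_{ji}(S)\ne\sigma_{ji}\mid\text{next topic }j\big)\in[0,1].$$

A context reveals only $K-k=m-1$ of the signs $z_n$. The others are masked by independent pads outside it. Each revealed sign has key $i$ with probability $1/M$. Flipping $\sigma_{ji}$ therefore changes the conditional law of the context by a KL divergence of at most
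$$\frac mM\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3\beta^2m}M.$$

In case (a), this is at most $1/2$. Given the training data, the coordinates of $\sigma$ for absent topics remain independent and uniform. By Pinsker's inequality, each is guessed wrongly with probability at least $1/4$. So $\mathcal L$ has conditional mean at least $1/8$ on an event of probability $q$.

In case (b), the training data and the context together reveal at most $N+2m$ signs. The same argument applied to their joint law gives $\mathbb E\mathcal L\ge1/4$.

Finally, a variable in $[0,1]$ with mean at least $1/8$ is at least $1/16$ with probability at least $1/16$. ∎

### B.5 Proof of Theorem 4.1(ii)

Set
$$M=\min(m,d),\quad J=\lfloor d/M\rfloor,\quad\beta=\tfrac13\sqrt{M/m},\quad n=\Big\lfloor\frac N{3KJ}\Big\rfloor,\quad p=\frac\gamma{40}\sqrt{J/N}.$$
The hypothesis gives $N\ge\gamma^2J$, so $n\ge1$ and $p\le1/40$.

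**Step 1: the control process.** Every control records its time index. Starting at time $1$, lay out $J$ chapters of length $3Kn$. Chapter $j$ begins with $Kn$ controls that carry independent fair signs, called *coins*. It continues with $n$ pairs, each consisting of a gap of length $K$ followed by a *document* of length $K$.

Let $\xi_j$ be the sum of the coins of chapter $j$, divided by $\sqrt{Kn}$. Put
$$\psi_j=\frac{\min(1,\xi_j^+)}{\mathbb E\min(1,\xi_j^+)}.$$
Since $\mathbb E\xi_j^4\le3$, Hölder's inequality gives $\mathbb E|\xi_j|\ge3^{-1/2}$. Symmetry and $\min(1,|z|)\ge|z|-z^2/4$ then show that the denominator is at least $1/7$.

Given the coins, each document of chapter $j$ independently has topic $j$ throughout with probability $p\psi_j$. All other positions have topic $0$. The $K$ controls preceding a document are deterministic and $\mathbb E\psi_j=1$, so (6) holds. Moreover, $\bar p=pKnJ/N\ge p/6$.

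**Step 2: the mixing matrix.** Couple two continuations of histories that differ at time $i$ by using the same coins, keys and pads, and the same uniform variables to draw topics and signs.

If time $i$ carries no coin, the tokens agree after time $i+K$, so the contexts agree from time $i+2K$ on. This also covers $i=0$. It gives a band matrix of norm at most $2K$.

If time $i$ carries a coin, then in addition each document of its chapter differs with probability at most $14p/\sqrt{Kn}$. A context meets at most one document. Each chapter thus adds a block with $Kn$ rows and at most $2Kn$ columns, and different blocks have disjoint rows and columns. Therefore
$$\|\Gamma\|\le2K+14\sqrt2\,p\sqrt{Kn}\le2K+\gamma/2\le\gamma.$$

**Step 3: absent topics.** The events $\{\psi_j=0\}$ are independent, and each has probability at least $1/2$. So at least half of the topics are absent with probability $q\ge1/2$. Since $JM\ge d/2$, Lemma B.8(a) gives, with probability at least $1/32$,
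$$\mathcal R(\widehat Q)\ge\beta p/192\ge c\gamma\sqrt{d/(mN)}.\qquad∎$$

### B.6 Proof of Theorem 4.2 and Corollary 4.3

**Upper bound.** Apply Theorem 4.4 with $\zeta=0$. Here $D\le Cd$ and $\ell\le C\log(1/\delta)$. Also, $\min(z,\sqrt z)\le a$ holds exactly when $z\le\max(a,a^2)$. Making each of the three terms at most $\epsilon/3$ gives the stated sample size.

**Lower bound.** Let the control be the topic itself. At each step, it is redrawn with probability $\alpha=1/(\tau-K+1)$ from the law $\nu(0)=1-p$, $\nu(j)=p/J$, and it is kept otherwise. Start it from $\nu$, so that $\bar p=p$.

Run two copies of the token chain with common randomness. If a redraw occurs by time $\tau-K+1>k$, their contexts agree at time $\tau$. Thus $\bar d(\tau)\le(1-\alpha)^{1/\alpha}\le1/2$. The expected number of draws from $\nu$ in the training data is
$$n=1+\alpha(N+K-1)\le2+2N/\tau.$$

*First term.* Take $J=1$, $M=d$, $p=1/2$ and $\beta=65\epsilon$. Since $m\le d/(1600\epsilon)^2$, Lemma B.8(b) applies whenever $N\le d/(30000\epsilon^2)$. The risk then exceeds $\epsilon$ with probability at least $1/16>\delta$.

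For the other two terms, take an integer $M$ with $(1600\epsilon)^2m\le M\le\min(m,d)$, and set
$$J=\lfloor d/M\rfloor,\qquad\beta=\tfrac13\sqrt{M/m},\qquad p=100\epsilon\sqrt{m/M}\le1/16.$$
Then $\beta p/32>\epsilon$, and Lemma B.8(a) applies.

*Second term.* Choose $M=\lceil(1600\epsilon)^2m\rceil$. If $N\le\tau J/(16p)$, the expected number of nonzero topics seen is at most $pn\le J/4$. Then $q\ge1/2$, and the learner fails with probability at least $1/32>\delta$. Hence
$$N^*\ge\frac{\tau d}{3200\,\epsilon\sqrt{mM}}\ge\frac{c\tau d}{\epsilon\sqrt m+\epsilon^2m}.$$

*Third term.* Choose $M=\min(m,d)$. The event that no nonzero topic is seen gives
$$q\ge(1-p)(1-\alpha p)^{N+K-1}\ge e^{-2pn}\ge e^{-1/4-4pN/\tau}.$$
If $N\le\tau\log(1/\delta)/(8p)$, then $q/16\ge\sqrt\delta/21>\delta$. Since $p=100\epsilon\sqrt{\max(1,m/d)}$, this gives the third term.

The largest of the three terms is at least a third of their sum. This proves Theorem 4.2.

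**Corollary 4.3.** In Lemma B.8(a), $m$ enters only as an upper bound on the number of signs visible to the predictor. A predictor that reads $k$ tokens sees none. We may therefore replace $m$ by $1$ in the choices of $M,J,\beta,p$, both in Appendix B.5 and in the proof of the second term above. ∎
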